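# Two scalar Minty variational inequalities characterize increase along rays in separable ordered spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Increase along rays of a vector function can be tested by a system of scalar Minty variational inequalities, one for each element of the polar of the ordering cone. We prove that for every closed convex cone in a separable normed space two inequalities are enough. They use two continuous nonlinear scalarizations which depend only on the cone, and they apply to every function whose positive linear scalarizations are radially lower semicontinuous. The proof rests on a theorem about the Hilbert cube: it carries two continuous strictly increasing functions such that a continuous path increases in all coordinates as soon as these two functions increase along it. For a pointed cone with nonempty interior in $\mathbb R^m$, $m\ge2$, we also show that one continuous scalarization never suffices, that at least $m$ locally Lipschitz ones are needed, and that finitely many $C^1$ or convex ones suffice only if the cone is polyhedral.

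**Keywords.** Minty vector variational inequality, increasing-along-rays property, nonlinear scalarization, multi-utility representation.

**Mathematics Subject Classification.** 47J20, 49J52, 90C29, 54F05.

## Introduction

A Minty variational inequality (VI) [18] of differential type gives information on its primitive function. Crespi, Ginchev and Rocca [2] proved that, for a radially lower semicontinuous real function $\phi$ on a set $K$ star-shaped at $x^*$, the inequality

$$\phi'_-(x,x^*-x)\le 0,\qquad x\in K, \tag{1}$$

holds exactly when $\phi$ increases along the rays starting at $x^*$. Here $\phi'_-$ is the lower Dini derivative. In [3] they turned to functions $f:K\to Y$, with $Y$ ordered by a cone $C$, and to the vector VI

$$f'(x,x^*-x)\cap(-C)\neq\emptyset,\qquad x\in K, \tag{2}$$

where $f'(x,u)$ is the set of cluster points of $(f(x+tu)-f(x))/t$ as $t\to0^+$. Vector VI go back to Giannessi [11]. For later forms of the Minty principle see [4, 5].

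The vector counterpart of increase along rays, called IAR$^+$, is characterized in [3, Sect. 7] by the system

$$(\phi_\xi)'_-(x,x^*-x)\le0,\quad x\in K,\ \xi\in\Xi,\qquad\text{where }\ \phi_\xi(x)=\xi\big(f(x)-f(x^*)\big), \tag{3}$$

with $\Xi$ the whole polar cone of $C$. That paper closes by proposing the study of (3) for families $\Xi$ of nonlinear functions, in particular for a single one. We ask how many inequalities are really needed to recover IAR$^+$.

The obvious way to reduce $\Xi$ is to choose a family which represents the order, in the sense that $y\le z$ if and only if $\xi(y)\le\xi(z)$ for all $\xi\in\Xi$. Such families are studied in order theory [7], utility theory [8, 12] and relativity [17], and they cannot be small. The Pareto order of $\mathbb R^m$ requires $m$ functions, and the order of a circular cone in $\mathbb R^3$ requires infinitely many.

A Minty inequality, however, compares values of $f$ only along paths. We show that this removes the obstruction. If $Y$ is a separable normed space, **two continuous scalarizations suffice for every closed convex cone**, under the semicontinuity assumption on $f$ used in [3, Thm. 3] (Theorem 3). We know of no earlier bound on the number of continuous scalarizations that is independent of the dimension, nor of any finite bound for a circular cone.

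For a pointed cone with nonempty interior in $\mathbb R^m$, $m\ge2$, we obtain the following picture (Theorems 3 and 4, Proposition 2).

| Scalarizations | Least number for which (3) characterizes IAR$^+$ for all continuous $f$ |
|---|---|
| lower semicontinuous | $1$ |
| continuous | $2$ |
| locally Lipschitz | at least $m$ |
| $C^1$ or convex | the number of facets if $C$ is polyhedral, otherwise infinite |

The upper bound in the second row is the main result. Its proof is topological and occupies Sections 2–5.

## 1. Preliminaries

Let $X$ be a real linear space and $K\subset X$. We always assume $x^*\in\ker K$, that is, $[x^*,x]\subset K$ for all $x\in K$, and we put $x(t)=(1-t)x^*+tx$. The space $Y$ is a real normed space, $C\subset Y$ is a closed convex cone, and $C'$ is its positive polar cone. We write $y\le z$ for $z-y\in C$. The word *increasing* is used in the weak sense, and lsc stands for lower semicontinuous.

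We write $f\in IAR^+(K,x^*)$ if $t\mapsto f(x(t))$ is increasing on $[0,1]$ for all $x\in K$. In this case $x^*$ is an *$a$-minimizer* (ideal minimizer): $f(K)\subset f(x^*)+C$. For real functions we write $IAR$ instead of $IAR^+$. We write $\phi\in RLSC(K,x^*)$ if all the functions $t\mapsto\phi(x(t))$ are lsc.

**Theorem 1** ([2]). *Let $\phi\in RLSC(K,x^*)$. Then $x^*$ solves (1) if and only if $\phi\in IAR(K,x^*)$.*

A family $\Xi$ of lsc functions $Y\to\mathbb R$ will be called *complete* if (3) is equivalent to $f\in IAR^+(K,x^*)$ for all $X$, $K$, $x^*$ and all $f$ continuous along the rays from $x^*$. By Theorem 1 this means that a continuous path $\gamma:[0,1]\to Y$ with $\gamma(0)=0$ is increasing if and only if all the functions $\xi\circ\gamma$, $\xi\in\Xi$, are increasing.

The following standard example shows that a finite complete family, if it exists, cannot in general represent the order.

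**Example 1.** Let $C=\{(t,v)\in\mathbb R\times\mathbb R^2 : t\ge\|v\|_2\}$ and let $v_1,\dots,v_n$ be distinct unit vectors. Put $y_i=(0,v_i)$ and $z_j=(2-\varepsilon,-v_j)$. For small $\varepsilon>0$ we have $y_i\le z_j$ exactly when $i\ne j$. If fewer than $n$ functions represented the order, one of them would satisfy $\xi(y_i)>\xi(z_i)\ge\xi(y_j)>\xi(z_j)\ge\xi(y_i)$ for some $i\ne j$. Hence no finite family represents it.

We order $\mathbb R^2$ componentwise and denote its maximum norm by $|\cdot|$. For functions, $\|\cdot\|$ is the supremum norm. Four classical results are needed.

**(N)** (Nachbin [20]) In a compact Hausdorff space with a closed partial order, every continuous increasing real function on a closed subset has a continuous increasing extension to the whole space.

**(M)** (Moore [19]) The quotient of the 2-sphere by an upper semicontinuous decomposition into at least two non-separating continua is a 2-sphere.

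**(H)** (Haver [13]) Let $\pi:M\to N$ be a proper continuous surjection between separable metric manifolds, with contractible fibres. For every open cover $\mathcal U$ of $N$ there is a continuous $\sigma:N\to M$ such that, for each $y$, the points $y$ and $\pi(\sigma(y))$ lie in a common member of $\mathcal U$.

**(B)** (Krasinkiewicz [15], Levin [16]) If $Z$ is a compact metric space, the functions all of whose fibres contain only indecomposable continua are residual in $C(Z)$. In particular their fibres contain no arcs.

## 2. An auxiliary map of the plane

We need a map through which every planar map factors approximately, but whose values on small sets can be pushed off any lattice. Decompositions of the plane into nondegenerate continua go back to Roberts [22]. The one below is the gluing of two trees familiar from [6].

**Lemma 1.** *There is a continuous map $q$ from $\Omega=(0,1)\times(0,3)$ to $\mathbb R^2$ with the following properties.*

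(a) *There is a continuous $\sigma:\mathbb R^2\times(0,\infty)\to\Omega$ with $|q(\sigma(y,r))-y|<r$.*

(b) *If $D\subset\Omega$ is compact, $\operatorname{diam}D<1$ and $\rho>0$, there is a continuous $\hat q:D\to\mathbb R^2\setminus\rho\mathbb Z^2$ with $|\hat q-q|\le2\rho$.*

(c) *If $p=(p_1,p_2):[0,1]\to\Omega$ is continuous and $q\circ p$ is increasing, then $p_1$ or $p_2$ is monotone on some nondegenerate interval.*

*Proof.* Take a continuous $L:[0,1]\to[0,1]$ which vanishes exactly at $0$ and $1$ and is monotone on no interval. Let $E\subset(0,1)$ be its set of one-sided local minimum points. The set of $\alpha\in[1/n,1-1/n]$ with $L\ge L(\alpha)$ on $[\alpha,\alpha+1/n]$ is compact and contains no interval, and the same holds on the left. So $E$ is a countable union of compact nowhere dense subsets of $(0,1)$.

For two such subsets $A,A'$, the increasing homeomorphisms $h$ of $[0,1]$ with $h(A)\cap A'=\emptyset$ form an open dense set in the group of all increasing homeomorphisms. By Baire's theorem we can choose $h$ with $h(E)\cap E=\emptyset$. Put $R=L\circ h$. No point of $(0,1)$ is then a one-sided local minimum point of both $L$ and $R$.

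Consider the sets

$$\Omega^-=\{(\alpha,\beta)\in\Omega:\beta\le L(\alpha)\},\qquad \Omega^+=\{(\alpha,\beta)\in\Omega:\beta\ge3-R(\alpha)\},$$

and the vertical segments $I_\alpha=\{\alpha\}\times[L(\alpha),3-R(\alpha)]$, $0<\alpha<1$. Call a maximal nondegenerate horizontal segment in $\Omega^-$ or $\Omega^+$ a *bar*. Every bar is compact and meets some $I_\alpha$. By the choice of $R$, every $I_\alpha$ meets at most one bar.

We partition $\Omega$ into classes. A class is either a bar together with all the $I_\alpha$ that it meets, or an $I_\alpha$ which meets no bar. The classes are compact and contractible, so they do not separate the plane. They have diameter at least $1$.

To check upper semicontinuity, let $z\sim^-z'$ mean the following: both points lie in $\{(\alpha,\beta)\in\overline\Omega:\beta\le3-R(\alpha)\}$, and their images under $(\alpha,\beta)\mapsto(\alpha,\min\{\beta,L(\alpha)\})$ are joined by a horizontal segment, possibly degenerate, contained in $\{\beta\le L(\alpha)\}$. Define $\sim^+$ symmetrically. These relations are closed, neither relates a boundary point to an interior point, and on $\Omega$ their union is our equivalence relation. Adding $\partial\Omega$ as one more class therefore gives a closed equivalence relation on $\overline\Omega$.

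Apply (M) to the sphere $\overline\Omega/\partial\Omega$ and remove the point $\partial\Omega$. We obtain a proper surjection $q:\Omega\to\mathbb R^2$ whose fibres are the classes.

(a) Apply (H) to $q\times\mathrm{id}_{(0,\infty)}$, with a cover by sets whose diameter is smaller than the infimum of their last coordinate. Take the $\Omega$-component of the resulting map.

(b) By Sard's theorem there is a smooth $q':\Omega\to\mathbb R^2$ with $|q'-q|<\rho/4$ for which all $\lambda\in\rho\mathbb Z^2$ are regular values. The sets $W_\lambda=\{|q-\lambda|<\rho/2\}$ are disjoint and open. They are connected, since $q$ is proper with connected fibres. Each contains a fibre of $q$, so $W_\lambda\setminus D\neq\emptyset$. Moreover $q'^{-1}(\lambda)$ is a finite subset of $W_\lambda$.

Only finitely many $W_\lambda$ meet $D$. In each of them, a compactly supported homeomorphism moves $q'^{-1}(\lambda)$ into $W_\lambda\setminus D$. Together these give a homeomorphism $k$ of $\Omega$ with $|q\circ k^{-1}-q|\le\rho$. Take $\hat q=q'\circ k^{-1}$.

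(c) Suppose that neither $p_i$ is monotone on any interval. Then every interval contains $s<t$ with $p_i(s)=p_i(t)$ and $p_i$ nonconstant on $[s,t]$.

Assume first that $p$ meets $\{\beta<L(\alpha)\}$ or $\{\beta>3-R(\alpha)\}$. On some interval it stays in an open rectangle on which $q$ is an injective function of $\beta$ alone. Choose $s<t$ in that interval for $p_2$. The increasing map $q\circ p$ has equal values at $s$ and $t$, so it is constant on $[s,t]$. Hence $p_2$ is constant there, a contradiction.

Otherwise $p$ stays in $\bigcup_\alpha I_\alpha$. There $q$ is a function of $\alpha$ alone, which is constant on no interval because $L$ and $R$ are constant on no interval. The same argument applied to $p_1$ gives a contradiction. $\square$

**Lemma 2.** *Let $Z$ be a compact metric space. For a residual set of $u\in C(Z)$, there is no nonconstant continuous path in $Z$ along which $u$ is monotone.*

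*Proof.* By (B) we may disregard paths on which $u$ is constant. Paths can be reversed, so it suffices to exclude, for fixed rationals $a<b$ and an open dense set of $u$, paths along which $u$ increases from a value $\le a$ to a value $\ge b$.

Let $u_0\in C(Z)$, $c=(a+b)/2$ and $0<\beta<(b-a)/8$. Choose a continuous $w:\mathbb R\to\mathbb R$ with $|w(r)-r|\le2\beta$ and $w(c\pm\beta)=c\mp\beta$. Suppose $\|u-w\circ u_0\|<\beta$. A path from $\{u\le a\}$ to $\{u\ge b\}$ meets $\{u_0=c-\beta\}$ and later $\{u_0=c+\beta\}$. At the first point $u>c$ and at the second $u<c$, so $u$ does not increase along the path. $\square$

## 3. Walls in the Hilbert cube

Let $Q=[0,1]^{\mathbb N}$, with the coordinatewise order and the metric $d(y,z)=\sum_j2^{-j}|y_j-z_j|$. Denote by $\mathcal M$ the complete metric space of continuous increasing maps $\Theta=(\theta_1,\theta_2):Q\to\mathbb R^2$. We call $\Theta$ *strict* if both components are strictly increasing, that is, $y\le z$ and $y\neq z$ imply $\theta_i(y)<\theta_i(z)$. Equivalently, all the numbers

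$$m_n(\Theta)=\min\{\theta_i(z)-\theta_i(y): y\le z,\ d(y,z)\ge1/n,\ i=1,2\}$$

are positive. A *gauge* is a continuous function $\varepsilon:Q\to[0,\infty)$. We put

$$T(\Psi,\varepsilon)=\{\Theta\in\mathcal M:|\Theta-\Psi|\le\varepsilon\text{ on }Q\}.$$

A *height* is a function $\eta(z)=\sum_j w_jz_j$ with positive summable weights. In this section we fix a height $\eta$ and a level set $H=\{\eta=c\}$. Distinct points of $H$ are incomparable, so every function on $H$ is increasing. Our aim is to perturb a given map so that no path along which it increases can cross $H$ downwards, except through a prescribed closed set.

To treat lsc data we allow some discontinuous paths. A *track* is a left-continuous map $\gamma$ from a compact interval to $Q$ whose coordinates are lsc. It is a *$\Theta$-track* if $\Theta\circ\gamma$ is increasing. Tracks have two elementary properties.

**(P1)** Every cluster point of $\gamma(s)$ as $s\to t$ is $\ge\gamma(t)$. Hence $u\circ\gamma$ is lsc whenever $u$ is continuous and increasing on a closed set containing the track.

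**(P2)** If a track goes from $\{\eta\ge b\}$ to $\{\eta\le a\}$, where $a<b$, then a piece of it lies in $\{a\le\eta\le b\}$, starts at level $b$ and ends at level $a$.

For (P2), take the first time at which $\eta\le a$ and the supremum of the earlier times at which $\eta\ge b$, and use left continuity and (P1).

**Lemma 3.** *Let $\Psi$ be strict and $B\subset V\subset Q$, with $B$ compact and $V$ open. There is $\delta>0$ with the following property. Let $A$ be closed and $g:A\to\mathbb R^2$ continuous and increasing, with $g=\Psi$ on $A\setminus B$ and $|g-\Psi|\le\beta\le\delta$. Then $g$ has an extension $G\in\mathcal M$ with $G=\Psi$ outside $V$ and $\|G-\Psi\|\le\beta$.*

*Proof.* By compactness, choose $\delta>0$ with $|\psi_i(y)-\psi_i(z)|\ge\delta$, $i=1,2$, for all comparable $y\in B$ and $z\notin V$. Extend $g$ by $\Psi$ to $A\cup(Q\setminus V)$. The result is continuous, and it is increasing by the choice of $\delta$. Extend each component by (N) and truncate it between $\psi_i-\beta$ and $\psi_i+\beta$. $\square$

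For $B=V=Q$ there is no restriction on $\beta$. We first use Lemma 3 to prescribe the map on $H$.

**Lemma 4.** *Let $\Psi$ be strict, $\varepsilon$ a gauge and $U=\{\varepsilon>0\}$. There are a strict $\Psi^1\in T(\Psi,\varepsilon/4)$ and a continuous $p:H\cap U\to\Omega$ such that $\Psi^1=q\circ p$ on $H\cap U$, and neither component of $p$ is monotone along a nonconstant continuous path in $H\cap U$.*

*Proof.* Take a partition of unity $(\chi_j)_{j\ge1}$ on $U$ whose supports $B_j$ are compact and locally finite in $U$. Take open sets $V_j\supset B_j$ with compact closure in $U$. Let $\delta_j$ be given by Lemma 3 for $B_j\subset V_j$, decreased so that $\delta_j\le\varepsilon/4$ on $V_j$. Choose a continuous $\delta:U\to(0,\infty)$ with $\delta\le2^{-j-1}\delta_j$ on $B_j$.

Let $g:H\cap U\to\mathbb R^2$ be continuous with $|g-\Psi|<\delta$. By Lemma 3 the map $\Psi+2^{j+1}\chi_j(g-\Psi)$ on $H$, understood as $\Psi$ outside $B_j$, extends to some $G_j\in T(\Psi,\varepsilon/4)$. Then

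$$\Psi^1=\tfrac12\Psi+\sum_{j\ge1}2^{-j-1}G_j$$

is strict, belongs to $T(\Psi,\varepsilon/4)$ and equals $g$ on $H\cap U$. It remains to find a suitable $p$ with $|q\circ p-\Psi|<\delta$.

By Lemma 1(a), $p^0=\sigma(\Psi,\delta)$ satisfies this inequality. By continuity there is a continuous $r>0$ on $H\cap U$ such that every $p$ with $|p-p^0|\le r$ has values in $\Omega$ and satisfies it too. Put $p_i=p^0_i+ru_i$, with $u_i$ in the open unit ball of $C(H)$.

For compact $Z\subset H\cap U$, the map $u\mapsto(p^0_i+ru)|_Z$ is a continuous open surjection of $C(H)$ onto $C(Z)$. Preimages of residual sets under it are therefore residual. Apply Lemma 2 to a compact exhaustion of $H\cap U$ and choose $u_1,u_2$ by Baire's theorem. $\square$

A *slab over $B$* is a set $S=B\cap\{a\le\eta\le b\}$, where $B$ is compact and convex and $a<b$. We say that $G\in\mathcal M$ *blocks $S$ with margin $\tau>0$* if no $\Theta\in\mathcal M$ with $|\Theta-G|\le\tau$ on $S$ has a $\Theta$-track in $S$ from level $b$ to level $a$. This property depends only on $G|_S$, and it is not affected by adding a constant to $G$.

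The next proof glues local functions by taking maxima, in the manner of Richberg [21].

**Lemma 5.** *If $G\in\mathcal M$ and $G(S)\cap\rho\mathbb Z^2=\emptyset$, then some $G'\in\mathcal M$ with $\|G'-G\|\le2\rho$ blocks the slab $S$.*

*Proof.* We may assume $S\neq\emptyset$. Let $G=(g_1,g_2)$ and $d_i=\operatorname{dist}(g_i,\rho\mathbb Z)$. Choose $\kappa>0$ with $\max\{d_1,d_2\}\ge3\kappa$ on $S$. Let $s:\mathbb R\to\mathbb R$ be continuous, increasing, within $\rho$ of the identity, and constant on each interval $[k\rho+\kappa,(k+1)\rho-\kappa]$. Put

$$e_i=\eta+\mu(g_1+g_2+d_i),\qquad g_i'=s\circ g_i+\lambda e_i .$$

Here $\mu>0$ is so small that $\|e_i-\eta\|+\mu\kappa\le(b-a)/4$, and $\lambda>0$ satisfies $\lambda\|e_i\|\le\rho$. Since $g_i+d_i$ is increasing, $G'=(g_1',g_2')\in\mathcal M$. Clearly $\|G'-G\|\le2\rho$.

Let $\Theta\in\mathcal M$ satisfy $|\Theta-G'|\le\tau:=\lambda\mu\kappa/2$ on $S$. Define

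$$u_i=(\theta_i-s\circ g_i)/\lambda,\qquad u=\max\{u_1,u_2\}.$$

On $S$ we have $|u_i-e_i|\le\mu\kappa/2$, and hence $|u-\eta|\le(b-a)/4$. If $z\in S$ and $u_i(z)=u(z)$, then

$$d_i(z)\ge\max\{d_1(z),d_2(z)\}-\kappa\ge2\kappa,$$

so $s\circ g_i$ is constant near $z$. Thus, near $z$, the function $u$ is the maximum of one or two functions of the form $(\theta_i-\text{const})/\lambda$.

Consequently every $\Theta$-track $\gamma$ in $S$ satisfies $u(\gamma(t'))\le u(\gamma(t))$ for all $t'<t$ close to $t$. An lsc function with this property is increasing: for $t_0<t$, the least $t'\in[t_0,t]$ at which its value is at most its value at $t$ must be $t_0$.

We apply this first to the segment from $y$ to $z$, where $y\le z$ in the convex set $S$. It shows that $u$ is increasing on $S$. By (P1), $u\circ\gamma$ is then lsc, and hence increasing, for every $\Theta$-track $\gamma$ in $S$. So $\eta$ drops by at most $(b-a)/2$ along such a track. $\square$

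**Lemma 6.** *Let $\Psi$ be strict and $B\subset V$, with $B$ compact and convex and $V$ open. Assume that for every $\rho>0$ there is a continuous $g:B\cap H\to\mathbb R^2\setminus\rho\mathbb Z^2$ with $|g-\Psi|\le2\rho$. Then for every $r>0$ there is $\Psi'\in\mathcal M$ which equals $\Psi$ on $H\cup(Q\setminus V)$, satisfies $\|\Psi'-\Psi\|\le r$, and blocks a slab over $B$ with $[a,b]\subset(c,c+r)$. The same holds with $(c-r,c)$ in place of $(c,c+r)$.*

*Proof.* Take $\delta$ from Lemma 3 and $\rho>0$ with $8\rho\le\min\{r,\delta\}$. Extend the corresponding $g$ to $G\in\mathcal M$ with $\|G-\Psi\|\le2\rho$. By compactness $G$ avoids $\rho\mathbb Z^2$ on $B\cap\{|\eta-c|\le h\}$ for some $h\in(0,r)$. Choose a slab $S$ over $B$ with $[a,b]\subset(c,c+h)$. Lemma 5 gives $G'$ which blocks $S$, with $\|G'-\Psi\|\le4\rho$.

Consider the map equal to $\Psi$ on $H$ and to $G'+(4\rho,4\rho)$ on $S$. It is increasing, because it is $\ge\Psi$ on $S$ and no point of $S$ lies below a point of $H$. It is within $8\rho$ of $\Psi$, so Lemma 3 extends it to the required $\Psi'$. For a slab below $H$ use $G'-(4\rho,4\rho)$. $\square$

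We now turn $H$ into a wall by accumulating blocked slabs on both sides of it.

**Proposition 1.** *Let $\Psi$ be strict and let $\varepsilon$ be a gauge with zero set $F$. There are a strict $\Psi'\in T(\Psi,\varepsilon/2)$ and a gauge $\varepsilon'\le\varepsilon/2$ with zero set $F\cup H$ which have the following property. For every $\Theta\in T(\Psi',\varepsilon')$, each $\Theta$-track in $Q\setminus F$ that starts in $\{\eta\ge c\}$ and ends in $\{\eta\le c\}$ is constant.*

*Proof.* Put $U=Q\setminus F$ and take $\Psi^1$ and $p$ from Lemma 4. Choose compact convex sets $B_j\subset U$, $j\geq1$, whose interiors in $Q$ cover $H\cap U$, with $\operatorname{diam}p(B_j\cap H)<1$. By Lemma 1(b), every strict map equal to $\Psi^1$ on $H$ satisfies the hypothesis of Lemma 6 for $B_j$.

Consider the complete metric space

$$\mathcal X=\{\Theta\in T(\Psi^1,\varepsilon/4):\Theta=\Psi^1\text{ on }H\}.$$

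For $\Theta\in\mathcal X$ and $0<t<1$, the map $\Theta_t=(1-t)\Theta+t\Psi^1$ is strict and lies in $\mathcal X$. Since the functions $m_n$ are continuous, strict maps form a dense $G_\delta$ in $\mathcal X$.

Let $\mathcal O^+_{jk}$ consist of the elements of $\mathcal X$ which block some slab over $B_j$ with $[a,b]\subset(c,c+\frac1{j+k})$. Define $\mathcal O^-_{jk}$ in the same way below $c$. These sets are open. They are also dense. Indeed, $|\Theta_t-\Psi^1|\le(1-t)\varepsilon/4$, so we may apply Lemma 6 to $\Theta_t$, with $\inf_V\varepsilon>0$ and with arbitrarily small $r\le t\inf_V\varepsilon/4$.

By Baire's theorem there is a strict $\Psi'$ in all the sets $\mathcal O^\pm_{jk}$. Fix a blocked slab and its margin for each $j$, $k$ and each sign. The corresponding intervals $[a,b]$ form a locally finite family in $\mathbb R\setminus\{c\}$. Hence there is a continuous $\omega:\mathbb R\to[0,\infty)$, vanishing only at $c$, which on each of these intervals is at most the corresponding margin. Put $\varepsilon'=\min\{\varepsilon/2,\omega\circ\eta\}$.

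Let $\Theta\in T(\Psi',\varepsilon')$ and let $\gamma$ be a track as in the statement. By the choice of $\varepsilon'$, no piece of $\gamma$ crosses one of the fixed slabs downwards while staying inside it. We proceed in three steps.

**A.** Suppose $\eta(\gamma(s))>c$ for some $s$. Let $t$ be the first later time at which $\eta\le c$. By left continuity $\gamma(t)\in H\cap U$, and $\gamma([s',t])\subset B_j$ for some $j$ and some $s'\in[s,t)$. Since $\eta(\gamma(s'))>c$, property (P2) shows that $\gamma$ crosses the upper slabs over $B_j$ for all large $k$. This is impossible. Therefore $\eta\circ\gamma\le c$ throughout, and $\gamma$ starts in $H$.

**B.** The track is now continuous at every $t$ with $\gamma(t)\in H$. Indeed, a cluster point $z$ satisfies $z\ge\gamma(t)$ and $\eta(z)\le c$, so $z=\gamma(t)$. Suppose $\eta(\gamma(s))<c$ for some $s$, and let $t$ be the last earlier time at which $\gamma(t)\in H$. Then $\gamma([t,s'])\subset B_j$ for some $j$ and some $s'\in(t,s]$. So $\gamma$ crosses the lower slabs over $B_j$ for all large $k$, which is again impossible.

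**C.** Thus $\gamma$ is a continuous path in $H\cap U$, where $\Theta=q\circ p$. If it is not constant, we collapse its intervals of constancy and may assume that it is constant on no interval. By Lemma 4 neither component of $p\circ\gamma$ is monotone on any interval. This contradicts Lemma 1(c). $\square$

## 4. Two functions detect increasing paths

A new wall gives no control at the points where it meets older walls. A counting argument overcomes this, because a track can use such points only a bounded number of times.

**Theorem 2.** *There are continuous strictly increasing functions $\theta_1,\theta_2:Q\to\mathbb R$ with the following property. A map $\gamma:[0,1]\to Q$ with lsc coordinates is increasing if and only if $\theta_1\circ\gamma$ and $\theta_2\circ\gamma$ are increasing.*

*Proof.* A *stage* is a triple $(\Psi,\varepsilon,M)$, with $\Psi$ strict, $\varepsilon$ a gauge with zero set $F$, and $M$ an integer, which satisfies the following condition. For every $\Theta\in T(\Psi,\varepsilon)$ and every $\Theta$-track $\gamma$, the set $\gamma^{-1}(F)$ is a union of at most $M$ intervals, possibly degenerate, on each of which $\gamma$ is constant. For any strict $\Psi$, the triple $(\Psi,1,0)$ is a stage.

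Applying Proposition 1 to a stage gives $T(\Psi',\varepsilon')\subset T(\Psi,\varepsilon)$, and $(\Psi',\varepsilon',2M+1)$ is again a stage. Indeed, the complement of $\gamma^{-1}(F)$ consists of at most $M+1$ intervals. If $\gamma$ meets $H$ at two times in one of them, it is constant between these times.

Now let a stage $(\Psi,\varepsilon,M)$ with zero set $F$, a height $\eta$ and numbers $a<b$ be given. Choose distinct $c_0,\dots,c_M\in(a,b)$ and apply Proposition 1 successively to the sets $H_i=\{\eta=c_i\}$. We claim that the resulting stage $(\Psi^*,\varepsilon^*,M^*)$ has the property

$$\text{for }\Theta\in T(\Psi^*,\varepsilon^*),\ \text{no }\Theta\text{-track goes from }\{\eta\ge b\}\text{ to }\{\eta\le a\}. \tag{4}$$

Suppose that $\gamma$ is such a track. Let $t_i$ be the first time at which $\eta\le c_i$, so that $\gamma(t_i)\in H_i$. If $\gamma(t_i)$ were outside the closed set $F\cup H_0\cup\dots\cup H_{i-1}$, a short piece of $\gamma$ ending at $t_i$ would contradict Proposition 1 for $H_i$. The sets $H_i$ are disjoint, so $\gamma(t_i)\in F$. Thus $\gamma$ takes $M+1$ distinct values in $F$, contrary to the definition of a stage. This proves (4).

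Enumerate all triples $(\eta,a,b)$ in which $a<b$ are rational and $\eta$ is one of the heights

$$\eta_{l,k}(z)=z_l+\frac1k\sum_j2^{-j}z_j,\qquad l,k\in\mathbb N .$$

Perform the above construction for these triples in turn, obtaining stages $(\Psi_n,\varepsilon_n,M_n)$. After the $n$-th step, multiply the gauge by a constant in $(0,1]$ so that

$$\|\varepsilon_n\|\le\min\{1/n,\ m_n(\Psi_n)/3\}.$$

This preserves both (4) and the property of being a stage. The sets $T(\Psi_n,\varepsilon_n)$ are nonempty, closed and nested, and their diameters tend to zero. Let $\Theta=(\theta_1,\theta_2)$ be their common point. It is strict, since $m_n(\Theta)\ge m_n(\Psi_n)/3>0$.

Let $\gamma$ have lsc coordinates and let $\Theta\circ\gamma$ be increasing. A cluster point $z$ of $\gamma(s)$ as $s\to t^-$ satisfies $z\ge\gamma(t)$ and $\theta_1(z)\le\theta_1(\gamma(t))$, so $z=\gamma(t)$. Hence $\gamma$ is left-continuous, and it is a $\Theta$-track.

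If $\gamma_l(s)>\gamma_l(t)$ for some $l$ and some $s<t$, then $\eta_{l,k}(\gamma(s))>\eta_{l,k}(\gamma(t))$ for large $k$. This contradicts (4) for suitable rationals $a<b$. So $\gamma$ is increasing. The converse is clear. $\square$

The theorem transfers to every preorder with a countable continuous multi-utility representation.

**Corollary 1.** *Let $\preceq$ be a preorder on a topological space $Z$. Assume that there are continuous functions $u_n:Z\to\mathbb R$, $n\in\mathbb N$, such that $y\preceq z$ if and only if $u_n(y)\le u_n(z)$ for all $n$. Then there are two continuous increasing real functions on $Z$ such that a continuous path in $Z$ is increasing if and only if both functions increase along it.*

*Proof.* Compose $\theta_1$ and $\theta_2$ with the map

$$\iota(z)=\big(\tfrac12+\tfrac1\pi\arctan u_n(z)\big)_{n\in\mathbb N}. \tag{5}$$

It is continuous, and $y\preceq z$ if and only if $\iota(y)\le\iota(z)$. $\square$

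## 5. The pair of scalar VI and the IAR$^+$ property

**Theorem 3.** *Let $Y$ be a separable normed space and $C\subset Y$ a closed convex cone. There are continuous increasing functions $\xi_1,\xi_2:Y\to\mathbb R$, with $\xi_i(y)<\xi_i(z)$ whenever $z-y\in C\setminus(-C)$, which have the following property.*

*Let $X$ be any real linear space, $K\subset X$ and $x^*\in\ker K$. Let $f:K\to Y$ satisfy $\langle\ell,f\rangle\in RLSC(K,x^*)$ for all $\ell\in C'$. Then $x^*$ solves (3) with $\Xi=\{\xi_1,\xi_2\}$ if and only if $f\in IAR^+(K,x^*)$. In this case $x^*$ is an $a$-minimizer of $f$.*

*Proof.* By separation and the Lindelöf property of $Y\setminus C$, there are $\ell_n\in C'$ with

$$C=\{y:\langle\ell_n,y\rangle\ge0\text{ for all }n\}.$$

Define $\iota$ by (5) with $u_n=\ell_n$, and put $\xi_i=\theta_i\circ\iota$. These functions are continuous and have the stated monotonicity.

For $x\in K$ the map $\gamma(t)=\iota\big(f(x(t))-f(x^*)\big)$ has lsc coordinates. The argument in (P1) shows that $\phi_{\xi_i}(x(t))=\theta_i(\gamma(t))$ is lsc. By Theorem 1, the point $x^*$ solves (3) exactly when both functions $\theta_i\circ\gamma$ are increasing for every $x$. By Theorem 2 this holds exactly when every such $\gamma$ is increasing, that is, when $f\in IAR^+(K,x^*)$. $\square$

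Recall that $f$ is *quasiconvex* if $K$ and all the sets $\{x\in K:f(x)\le y\}$ are convex.

**Corollary 2.** *Under the assumptions of Theorem 3, let $\Xi=\{\xi_1,\xi_2\}$.*

(a) *If all the maps $t\mapsto f(x(t))$ are differentiable on $[0,1]$, then $x^*$ solves (3) if and only if it solves the vector VI (2).*

(b) *If $f$ is quasiconvex, then $x^*$ solves (3) if and only if it is an $a$-minimizer.*

*Proof.* In (a), the VI (2) says that the derivatives of these maps lie in $C$ for $t>0$. Applying the functionals in $C'$ shows that this is equivalent to IAR$^+$.

For (b) we argue as in [3, Thm. 9]. If $x^*$ is an $a$-minimizer and $s<t$, the convex set $\{f\le f(x(t))\}$ contains $x^*$ and $x(t)$, and therefore $x(s)$. So $f\in IAR^+(K,x^*)$. The converse is part of Theorem 3. $\square$

## 6. Regularity and the number of scalarizations

We show that the number two is optimal, and that in dimension at least three it cannot be reached with regular scalarizations when the cone is pointed and has nonempty interior.

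**Theorem 4.** *Let $\operatorname{int}C\neq\emptyset$ and let $\Xi=\{\xi_1,\dots,\xi_N\}$ be complete.*

(a) *If $C\cup(-C)\ne Y$ and the $\xi_i$ are continuous, then $N\ge2$.*

(b) *If $Y=\mathbb R^m$, $C$ is pointed and the $\xi_i$ are locally Lipschitz, then $N\ge m$.*

(c) *If $Y=\mathbb R^m$ and each $\xi_i$ is $C^1$ or convex, then $C$ is an intersection of at most $N$ closed half-spaces.*

*Proof.* A path starting in $C$ can be preceded by the increasing segment from $0$ to its initial point. Hence a continuous path starting in $C$ is increasing if and only if all the $\xi_i$ increase along it. In particular the $\xi_i$ are increasing on $C$. Moreover, if all of them are constant on a path in $C$, then this path and its reverse are both increasing, so its increments lie in $C\cap(-C)$.

(a) Suppose $\Xi=\{\xi\}$. Take $e\in\operatorname{int}C$ and $w\notin C\cup(-C)$. Since $-e\notin C$, the function $\xi$ is strictly increasing in direction $e$ within $C$. For small $s\ge0$ there is therefore a unique $\tau(s)\in(1/2,3/2)$ with $\xi(\tau(s)e+sw)=\xi(e)$, and $\tau$ is continuous. It follows that $(\tau(s)-1)e+sw\in C\cap(-C)$ for small $s>0$. This gives $w\in-C$ if $\tau(s)\ge1$ and $w\in C$ otherwise, a contradiction.

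(b) Suppose $N<m$, and consider $G=(\xi_1,\dots,\xi_N)$ on an open ball in $C$ where it is Lipschitz. It suffices to find an arc on which $G$ is constant. Let $r$ be the largest rank of $DG$ at a point of differentiability in the ball. If $r=0$, then $G$ is constant.

Otherwise choose a point $y_0$ and a map $G_0$, formed by $r$ components of $G$, such that $DG_0(y_0)$ is onto. Choose $v_1,\dots,v_r$ which $DG_0(y_0)$ maps to the standard basis, and $v_0\neq0$ in its kernel. For small $h$, for $y$ close to $y_0$, and for $(\alpha,t)\in[-h,h]^r\times[0,h]$, we have

$$G_0\Big(y+\sum_{k=1}^r\alpha_kv_k+tv_0\Big)=G_0(y_0)+\alpha+E(\alpha,t),\qquad\|E(\alpha,t)\|_\infty\le h/2 .$$

By the theorems of Rademacher and Fubini, we can choose $y$ so that $G$ is differentiable $\mathcal H^{r+1}$-almost everywhere on this box $P$.

Let $\|z-G_0(y_0)\|_\infty\le h/2$. The maps $\alpha\mapsto z-G_0(y_0)-E(\alpha,t)$ form a continuous family of self-maps of $[-h,h]^r$. By Browder's theorem [1], their fixed points contain a continuum which meets both $t=0$ and $t=h$. This continuum corresponds to a nondegenerate continuum in the fibre $P\cap G_0^{-1}(z)$.

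By the coarea formula [10, 3.2.11], for almost every such $z$ the fibre has finite length, and at $\mathcal H^1$-almost all of its points $G$ is differentiable and $DG_0$ has rank $r$. A nondegenerate continuum of finite length contains a rectifiable arc [9, Sect. 3.2]. Almost everywhere along this arc the tangent lies in $\ker DG_0$, which equals $\ker DG$ by the maximality of $r$. So $G$ is constant on the arc.

(c) Let $A_i$ be the set of critical points of $\xi_i$, or its set of minimizers if $\xi_i$ is convex. It is closed, so its boundary is nowhere dense. By Baire's theorem there is $y\in\operatorname{int}C$ which lies on none of these boundaries and at which all the $\xi_i$ are differentiable. Each $\xi_i$ is then either constant near $y$ or has a nonzero gradient at $y$.

Let $\ell_1,\dots,\ell_k$ be the nonzero gradients. They belong to $C'$, so they are positive on $\operatorname{int}C$. If $\langle\ell_j,w\rangle>0$ for all $j$, then all the $\xi_i$ increase along a short segment from $y$ in direction $w$, so $w\in C$. Taking closures gives $C=\bigcap_j\{w:\langle\ell_j,w\rangle\ge0\}$. $\square$

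For a polyhedral cone the bound in (c) is attained by the linear functionals defining its facets. Part (c) applies in particular to oriented distance functions [14], which are convex.

If continuity of the scalarization is given up, the problem becomes elementary.

**Proposition 2.** *If $Y$ is separable, there is a complete family consisting of one lsc function.*

*Proof.* Take $\ell_n$ as in the proof of Theorem 3. Enumerate the open sets $\{y:\langle\ell_n,y\rangle>r\}$, $r\in\mathbb Q$, as $U_1,U_2,\dots$. The function $\xi=\sum_j2^{-j}\mathbf 1_{U_j}$ is lsc and increasing.

If a continuous path $\gamma$ is not increasing, it leaves some $U_j$. At an exit time $t$, lower semicontinuity of the other terms gives

$$\liminf_{s\to t^-}\xi(\gamma(s))\ge\xi(\gamma(t))+2^{-j}.$$

Hence $\xi\circ\gamma$ is not increasing. $\square$

## 7. Final remarks

Example 1 and Theorem 3 show that testing an order on pairs of points and testing it along paths are very different tasks. This is not special to optimization. Every closed preorder on a second countable locally compact Hausdorff space has a continuous multi-utility representation [8]. By the Lindelöf property the representation can be taken countable, so Corollary 1 applies. For the light cone, Theorems 2 and 3 give two continuous time functions on Minkowski space whose joint increase characterizes the continuous causal curves. The same holds for increasing paths of symmetric matrices in the Loewner order.

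The functions $\xi_1,\xi_2$ come from Baire category arguments, and we do not propose them for computation. By Theorem 4(b), for a pointed cone with nonempty interior in dimension at least three, they cannot both be locally Lipschitz. The bound in Theorem 4(b) is attained for the Pareto cone. We do not know whether a nonpolyhedral cone can have a finite complete family of locally Lipschitz functions.

Finally, our results concern the IAR$^+$ property and ideal minimizers. They do not address the questions on weakly efficient points raised at the end of [3].
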